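# Sample Complexity of Reinforcement Learning for Quickest Change Detection with Hidden Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper and Meyn proposed Q-learning as a model-free method for Bayesian quickest change detection (QCD). Their convergence theory fixes the false alarm penalty $\kappa$, while their choice of features rests on large $\kappa$. This paper asks how many training episodes are needed as $\kappa$ grows.

The change time is independent and geometric, with known rate $\varrho$. Pre-change observations come from a hidden Markov chain that restarts from its initial law with probability $1-e^{-\lambda}$ at each step. A learner is *reliable* if its false alarm probability is at most $\kappa^{-1+o(1)}$ uniformly over such models. Its cost is evaluated on an i.i.d. model with relative entropy $D\in(0,\infty)$. The results are as follows:

- With $\kappa^a$ episodes, $a>0$, every reliable learner has cost at least $[C(a)-o(1)]\log\kappa$, for an explicit constant $C(a)$. For finite observation spaces and marginals of full support, a single learner attains this bound.
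- In that setting, first-order optimal cost is attainable if and only if
$$a\ \ge\ \min\Big\{1,\ \frac{(D-\lambda)_+(D+\varrho+2\lambda)}{D(D+\varrho)}\Big\}.$$
- In the same setting, the exact constant is found for learners that output a CUSUM threshold. Even with the ideal CUSUM statistic, first-order optimality requires polynomially many episodes unless $\lambda$ is at least the *maximum* of the log likelihood ratio. For unrestricted policies its *mean* $D$ suffices.

## 1 Introduction

The goal of this paper is to determine how far the data efficiency of reinforcement learning (RL) for QCD can be improved by any change of algorithm, features or exploration.

The observations take the form
$$Y_k=X^0_k\mathbf 1_{k<\tau_a}+X^1_k\mathbf 1_{k\ge\tau_a},\qquad k\ge0, \tag{1}$$
where $\tau_a$ is the change time. A policy defines a stopping time $\tau_s$ adapted to the observations. As in [1], its cost combines mean detection delay and mean detection eagerness:
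$$J=\mathsf{MDD}+\kappa\,\mathsf{MDE}=\mathsf E\big[(\tau_s-\tau_a)_++\kappa(\tau_s-\tau_a)_-\big].$$
The probability of false alarm is $p_{\sf FA}=\mathsf P\{\tau_s<\tau_a\}$.

Cooper and Meyn [1] treat this problem as a partially observed Markov decision process (POMDP). They apply Q-learning with the CUSUM statistic as a surrogate information state. In their one-dimensional experiments the result is nearly always a threshold policy:
$$\mathcal X_0=0,\qquad \mathcal X_{k+1}=\max\{0,\mathcal X_k+F(Y_{k+1})\},\qquad \tau_s=\min\{k:\mathcal X_k\ge H\}. \tag{2}$$

A model-free learner does not know that the pre-change observations are i.i.d., even when they are. It must use data to exclude rare hidden behavior that imitates a change. Mixing limits the duration of such behavior, and so reduces the amount of data required. We compute this tradeoff exactly.

**Contributions** The results concern the regenerative model class and the reliable learners defined in Section 2. Cost is evaluated on Shiryaev's i.i.d. model.

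- Prop. 3.1 gives a lower bound on the cost achievable from $\kappa^a$ episodes, and a matching learner for finite observation spaces. The critical value of $a$ has three regimes as the restart rate increases: it equals one, then follows a parabola, and then vanishes.
- Prop. 3.3 gives the corresponding constant for the architecture (2) on a finite observation space, with $F$ possibly mismatched.
- Section 4 contains a binary example in which the ideal CUSUM statistic requires about $\kappa^{0.96}$ episodes. A different policy needs only $\kappa^a$ episodes, for any $a>0$.

**Literature** Convergence of Q-learning for optimal stopping was established in [4], and partial observations are treated in [1]. The latter obtains the optimal asymptotic covariance for fixed $\kappa$. High variance of an actor-critic method is reported in [2], and variance reduction is suggested in [1] as a remedy. Our lower bounds apply to each of these algorithms.

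Large-$\kappa$ theory for mismatched CUSUM with a known model is developed in [3]. The constant $1/(D+\varrho)$ for a known model is due to Tartakovsky and Veeravalli [6]. We use the change of measure of [5, 6] to convert short delay into false alarms.

Delay of logarithmic order is obtained in [7] by a data-driven test for Markov and hidden Markov models. Finite training sets are studied in [8] for offline detection with i.i.d. data. We are not aware of a published tradeoff between training size, mixing rate and detection delay.

Hiding a rare component from a finite sample is an idea that goes back to Bahadur and Savage [9]. It is used in [10] for simulation-based selection, and in [11] for bandits with hidden states. Related problems are estimation of Loynes' exponent [12] and learning hidden Markov models that are close to i.i.d. [13]. The construction here also matches the nominal law exactly for a logarithmic time after each restart, which produces the intermediate regime.

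The upper bounds use splitting of Markov chains [14, Ch. 5] and the method of types. They also use the principle of guarding against every model consistent with the data, as in [15].

**Organization** Section 2 defines the models and learners. Section 3 contains the main results and the proofs of the lower bounds. Examples are given in Section 4, and open questions in Section 5. The remaining proofs are in the Appendix.

## 2 Learning with partial observations

Fix a Polish observation space $\mathsf Y$ and constants $\varrho>0$, $\varepsilon\in[0,1)$ and $a>0$. Denote
$$\lambda=-\log(1-\varepsilon),\qquad r=\varrho+2\lambda,\qquad t=\log\kappa,\qquad T=\lceil t/\varrho\rceil,\qquad N=\lceil\kappa^a\rceil .$$
All limits are taken as $\kappa\to\infty$. The formulation has four components.

**1. Model class** The class $\mathcal M_\varepsilon$ consists of the models (1) in which $\boldsymbol X^0$, $\boldsymbol X^1$ and $\tau_a$ are independent, and the following hold:

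- $\mathsf P\{\tau_a>k\}=e^{-\varrho k}$ for $k\ge0$, and $\boldsymbol X^1$ is i.i.d.
- $X^0_k=h(Z_k)$ for a measurable function $h$ and a Markov chain $\boldsymbol Z$ on a Polish space. Its initial law $\mu$ and transition kernel $P$ satisfy $P(z,\cdot)\ge\varepsilon\mu(\cdot)$ for every $z$.

These are instances of the QCD-POMDP of [1]. The chain $\boldsymbol Z$ is uniformly ergodic if $\varepsilon>0$, while $\varepsilon=0$ places no restriction on $\boldsymbol X^0$. In each model $\mathsf{MDE}=p_{\sf FA}/(1-e^{-\varrho})$.

Write $P=\varepsilon\mu+(1-\varepsilon)R$. The *block law* $\nu$ is the law on $\mathsf Y^{\mathbb N}$ of the output of the chain with initial law $\mu$ and kernel $R$. Splitting gives the following description of $\boldsymbol X^0$. Time $0$ is a *restart*, and each later time is a restart with probability $\varepsilon$, independently. From each restart until the next, $\boldsymbol X^0$ follows a fresh sample from $\nu$. Restarts are not observed.

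Every law $\nu$ on $\mathsf Y^{\mathbb N}$ is a block law: take $\mu=\nu$, let $R$ be the shift, and let $h$ be the first coordinate.

**2. Learners** An *episode* is a sample of $(\tau_a,Y_0,Y_1,\dots)$. For each $\kappa$, a *learner* maps $N$ independent episodes to a policy, possibly using randomization. Its $J$, $\mathsf{MDD}$ and $p_{\sf FA}$ are averaged over the training data and one fresh episode.

This definition includes the regenerative Q-learning algorithm of [1, §3.3] with $N$ cycles and any exploration rule. Indeed, the costs revealed in training are $\mathbf 1_{k\ge\tau_a}$ and $\kappa\mathbf 1_{k<\tau_a}/(1-e^{-\varrho})$, so each cycle can be simulated from one episode.

**3. Reliability** A learner is *reliable* if
$$\sup_{M\in\mathcal M_\varepsilon}p_{\sf FA}\le\kappa^{-1+o(1)} .$$
This is a weak requirement. The policy $\tau_s\equiv T$ ignores all data and has cost $O(\log\kappa)$ in every model. A learner that is not reliable has worst-case cost at least a positive power of $\kappa$, along some sequence $\kappa\to\infty$.

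**4. Nominal model** Cost is evaluated on Shiryaev's model, in which $\boldsymbol X^0,\boldsymbol X^1$ are i.i.d. with mutually absolutely continuous marginals $\pi^0,\pi^1$. Denote
$$L=\log(d\pi^1/d\pi^0),\qquad D=\pi^1(L),\qquad d(g)=D(g\,\|\,\pi^0),$$
where $d(g)$ is the relative entropy of a law $g$ on $\mathsf Y$. It is assumed that $0<D<\infty$. The nominal model belongs to every $\mathcal M_\varepsilon$, with block law $\mathsf P_0=(\pi^0)^{\otimes\mathbb N}$.

We speak of the *finite case* when $\mathsf Y$ is finite and $\pi^0,\pi^1$ have full support.

## 3 Limits of RL for Bayesian QCD

### 3.1 Arbitrary policies

Denote
$$\beta=\max\Big\{\frac{D}{D+\varrho+2\lambda},\ \frac{D-\lambda}{D+\varrho}\Big\},\qquad C(a)=\max\Big\{\frac1{D+\varrho},\ \frac{1-\beta a}{\varrho+\lambda}\Big\}. \tag{3}$$

**Proposition 3.1 (Tradeoff between data and delay).** *The following hold for each $a>0$.*

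*(a) Every reliable learner satisfies $\liminf \mathsf{MDD}/\log\kappa\ge C(a)$ in the nominal model. This is true even if the learner is designed with knowledge of $\pi^0$ and $\pi^1$.*

*(b) For finite $\mathsf Y$ there is a learner, not depending on $\pi^0$ or $\pi^1$, with two properties. For large $\kappa$ it has $p_{\sf FA}\le3/\kappa$ and $\mathsf{MDD}\le T$ in every model of $\mathcal M_\varepsilon$. In every nominal model of the finite case, $J=[C(a)+o(1)]\log\kappa$.*

The constant $C(a)$ equals the known-model optimum $1/(D+\varrho)$ exactly when $a\ge a^*$, where
$$a^*=\begin{cases}1,&\lambda\le (D-\varrho)/2,\\[2pt] \dfrac{(D-\lambda)(D+\varrho+2\lambda)}{D(D+\varrho)},&(D-\varrho)/2\le\lambda\le D,\\[6pt] 0,&\lambda\ge D.\end{cases}$$

The constant in (a) cannot be improved for general $\mathsf Y$ either. The relative entropy $D$ is the supremum of its values over finite partitions, and $C(a)$ is continuous in $D$. Applying (b) to suitably quantized observations therefore gives a reliable learner whose constant is arbitrarily close to $C(a)$. The partition may depend on the nominal model.

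Part (b) is proved in Section A.3. The key step for (a) is the following lemma, proved in Section A.1.

**Lemma 3.2 (Hidden imitation).** *Let $g_1,g_2,g_3$ be laws absolutely continuous with respect to $\pi^0$, with $d_i=d(g_i)<\infty$ for $i=1,2$. Suppose that $0<x_1\le x_2$ satisfy*
$$d_2(x_2-x_1)\le\lambda x_2,\qquad (d_1+r)x_1>a,\qquad d_1x_1+(\varrho+\lambda)x_2>a. \tag{4}$$
*Let $G$ be the product law with marginal $g_1$ at times $k<\lceil x_1t\rceil$, marginal $g_2$ at times $\lceil x_1t\rceil\le k<\lceil x_2t\rceil$, and marginal $g_3$ afterwards. Then there are models $M_\kappa\in\mathcal M_\varepsilon$, whose block laws $\nu$ have first marginal $\pi^0$, such that:*

*(i) The laws of $N$ episodes under $M_\kappa$ and under the nominal model have total variation distance $o(1)$.*

*(ii) $\nu(f)\ge\kappa^{-d_1x_1-o(1)}\,[G(f)-o(1)]$, uniformly over measurable $f:\mathsf Y^{T+1}\to[0,1]$.*

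*If $\mathsf Y$ is finite, then $M_\kappa$ may be taken to have a finite hidden state space.*

**Proof of Prop. 3.1(a)** Fix $0<c<1/\varrho$ and let $n=\lfloor ct\rfloor$. For $k\ge1$, let $q_k=\mathsf P\{\tau_s<k+n\mid\tau_a=k\}$ in the nominal model. Then
$$\mathsf{MDD}\ge n\sum_k\mathsf P\{\tau_a=k\}(1-q_k).$$
Hence $\liminf\mathsf{MDD}/t\ge c$ provided that $q_k\to0$ for each fixed $k$.

By the law of large numbers, the likelihood ratio of $n$ post-change observations is at most $e^{Dn+o(t)}$ with probability tending to one. In the nominal model this gives
$$p_{\sf FA}\ge e^{-\varrho(k+n)-Dn-o(t)}\,[q_k-o(1)].$$
Reliability implies $q_k\to0$ whenever $c<1/(D+\varrho)$. This completes the proof if $\lambda\ge D$ or $\beta a\ge1$.

Suppose next that $0<\lambda<D$. Apply Lemma 3.2 with $g_1=g_2=g_3=\pi^1$, any $x_1>\beta a/D$, and $x_2=Dx_1/(D-\lambda)$. The first condition in (4) holds with equality. The other two follow from the definition of $\beta$, since
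$$Dx_1+(\varrho+\lambda)x_2=Dx_1\,\frac{D+\varrho}{D-\lambda}.$$

In $M_\kappa$, consider the event that $\tau_a\ge k+n$, that times $1,\dots,k$ are restarts, and that the next $n-1$ times are not. Given this event, the first $k$ observations are i.i.d. $\pi^0$, and the next $n$ are independently drawn from $\nu$. Stopping before time $k+n$ is then a false alarm.

By (i), training under $M_\kappa$ in place of the nominal model changes the probability of stopping on any given observation string by $o(1)$, uniformly over strings. By (ii), it follows that in $M_\kappa$,
$$p_{\sf FA}\ge\varepsilon^ke^{-\varrho k-(\varrho+\lambda)n}\,\kappa^{-Dx_1-o(1)}\,[q_k-o(1)].$$
Reliability now implies $q_k\to0$ whenever $(\varrho+\lambda)c+Dx_1<1$. Letting $x_1\downarrow\beta a/D$ gives the result.

Finally, a learner that is reliable for $\varepsilon=0$ is reliable for every $\varepsilon>0$. The case $\lambda=0$ follows by continuity of (3). ∎

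### 3.2 CUSUM architecture

Consider the finite case, and fix a function $F$ with $m_1=\pi^1(F)>0$. A *threshold learner* outputs the policy (2), with $H$ depending on the training data.

Let $\bar F=\max F>0$, and let $\upsilon_+$ be the unique positive solution to $\log\pi^0(e^{\upsilon F})=\varrho$. The best threshold for a known model, called CUSUM\* in [1], has cost $[1+o(1)]\log\kappa/(m_1\upsilon_+)$ under the assumptions of [1, Prop. 3.1]. This fact is used only for interpretation.

Define the tilted law $\pi^+=e^{\upsilon_+F-\varrho}\pi^0$, and denote
$$d_+=d(\pi^+),\qquad s(x)=\max\{g(F):d(g)\le x\},\qquad c_0=\frac{\lambda\, s(r)}{\varrho+\lambda}.$$
The analog of (3) is defined by
$$\sigma=\begin{cases}1/\upsilon_+,&d_+\ge r,\\[2pt] \displaystyle\max_g\frac{g(F)+c_0}{d(g)+r},&d_+<r,\end{cases}\qquad\quad C_F(a)=\frac1{m_1}\max\Big\{\frac1{\upsilon_+},\ \sigma a+(1-a)\frac{\bar F}{\varrho+\lambda}\Big\}. \tag{5}$$

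Non-negativity of $D(g\|\pi^+)$ gives
$$\upsilon_+\,g(F)\le d(g)+\varrho,\qquad\text{with equality for }g=\pi^+. \tag{6}$$
In particular $\upsilon_+s(r)\le r+\varrho=2(\varrho+\lambda)$, so that $\upsilon_+c_0\le2\lambda$. A second application of (6) shows that $\sigma\le1/\upsilon_+$.

**Proposition 3.3 (Tradeoff for CUSUM thresholds).** *Consider the finite case with $m_1>0$ and $0<a\le1$.*

*(a) Every reliable threshold learner satisfies $\liminf\mathsf{MDD}/\log\kappa\ge C_F(a)$ in the nominal model.*

*(b) There is a threshold learner, not depending on $\pi^0$ or $\pi^1$, with $p_{\sf FA}\le3/\kappa$ throughout $\mathcal M_\varepsilon$ for large $\kappa$, and $J=[C_F(a)+o(1)]\log\kappa$ in the nominal model.*

Thus the constant of CUSUM\* is attainable for every $a>0$ if and only if $\varrho+\lambda\ge\upsilon_+\bar F$.

For the ideal choice $F=L+\varrho$ we have $\upsilon_+=1$ and $m_1=D+\varrho$, and the condition becomes $\lambda\ge\max L$. In the range $D\le\lambda<\max L$, the need for polynomially many episodes is therefore due entirely to the architecture (2).

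Part (b) is proved in Section A.4.

**Proof of Prop. 3.3(a)** Suppose that the learned threshold exceeds $xt$ with probability tending to one in the nominal model. The law of large numbers then gives $\liminf\mathsf{MDD}/t\ge x/m_1$. It suffices to establish this property for every $x<m_1C_F(a)$.

Under $\pi^+$ the random walk $\sum_{i=1}^kF(X^0_i)$ has positive drift, by (6). Changing measure at its first passage above $H$ gives $p_{\sf FA}\ge e^{-\upsilon_+(H+\bar F)}$ for each threshold $H$ in the nominal model. Reliability yields the property for $x<1/\upsilon_+$. This settles the case $a=1$.

For $a<1$, choose $a<a'<a''<1$. Let $g_3$ be a point mass at a maximizer of $F$. The other parameters in Lemma 3.2 are chosen as follows.

- If $d_+\ge r$, take $g_1=g_2=\pi^+$, $x_2=a'/(d_++\varrho)$ and $x_1=(1-\lambda/d_+)x_2$.
- If $d_+<r$, let $g_1$ attain the maximum defining $\sigma$, and let $g_2$ attain $s(r)$. Take $x_1=a'/(d_1+r)$ and $x_2=rx_1/(\varrho+\lambda)$.

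In both cases, substitution shows that $d_2(x_2-x_1)\le\lambda x_2$ and
$$(d_1+r)x_1\ge d_1x_1+(\varrho+\lambda)x_2=a',\qquad x_1g_1(F)+(x_2-x_1)g_2(F)=\sigma a'.$$
Hence (4) holds.

Let $n=\lfloor x_2t+(a''-a')t/(\varrho+\lambda)\rfloor$, so that $n\le T$. Under $G$,
$$\frac1t\sum_{i=1}^nF(y_i)\ \longrightarrow\ x':=\sigma a'+(a''-a')\frac{\bar F}{\varrho+\lambda}\quad\text{in probability.}$$
Fix $x<x'$. In $M_\kappa$, restrict to the event that $\tau_a>n$ and no restart occurs at times $1,\dots,n$. By (ii), every threshold $H\le xt$ has
$$p_{\sf FA}\ge e^{-(\varrho+\lambda)n}\kappa^{-d_1x_1-o(1)}=\kappa^{-a''-o(1)}.$$
A reliable learner therefore outputs such a threshold with probability $o(1)$ under $M_\kappa$. By (i) the same holds in the nominal model. Now let $a'\downarrow a$ and $a''\uparrow1$. ∎

## 4 Numerical examples

The values below are evaluations of the asymptotic formulas (3) and (5).

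**Gaussian model** QCD Model 1 of [1] has $\pi^0=N(0,1)$, $\pi^1=N(0.5,1)$ and $\varrho=0.02$, so that $D=0.125$. The table shows $a^*$ and the ratio $(D+\varrho)C(a)$ of the best reliable cost to the known-model optimum.

| $\lambda$ | $a^*$ | ratio at $a=1/4$ | ratio at $a=1/2$ |
|---|---|---|---|
| 0 | 1 | 5.69 | 4.13 |
| 0.05 | 1 | 1.80 | 1.54 |
| 0.08 | 0.76 | 1.30 | 1.15 |
| 0.10 | 0.48 | 1.10 | 1 |
| $\ge0.125$ | 0 | 1 | 1 |

The experiments in [1] use $N=2\times10^5$ and $\kappa\le100$. They lie in the regime $a>1$, so their success is consistent with these bounds.

**Binary model** Let $\pi^0$ and $\pi^1$ be Bernoulli with parameters $0.4$ and $0.6$, and take $\varrho=0.02$ and $\lambda=0.1$. Then $D\approx0.081<\lambda$, so $a^*=0$.

For $F=L+\varrho$ we obtain $\bar F/(\varrho+\lambda)\approx3.546$ and $\sigma\approx0.904$. A reliable threshold learner can be first-order optimal only when $a$ is at least about $0.96$. At $a=1/2$ its asymptotic cost is more than $2.2$ times the optimum.

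## 5 Conclusions

Several questions remain open:

- The lower bounds hold for every model class containing $\mathcal M_\varepsilon$. The upper bounds use independence of the change time, and restarts from the *initial* law. The exact constants without these assumptions are not determined here.
- The model $M_\kappa$ depends on $\kappa$, and so does the size of its hidden state space. A known bound on that size may improve the tradeoff.
- The learner sees ordinary episodes. Simulators that allow it to copy hidden states or postpone the change are not covered.

## A Appendices

We write $x\lesssim y$ if $x\le\kappa^{o(1)}y$. The term $o(1)$ is uniform over time indices and words, and in Sections A.2–A.4 also over the plausible models defined there. Factors polynomial in $t$ are absorbed by this notation. A *subword* is a contiguous part of a word.

### A.1 Proof of Lemma 3.2

**Construction** Let $\ell_i=\lceil x_it\rceil$ for $i=1,2$, and let $\ell_3=\ell_2+\lceil(a+1)t/\varrho\rceil$. Let $S$ be the log likelihood ratio of $G$ with respect to $\mathsf P_0$ on the coordinates $[0,\ell_1)$. Let $S'_m$ be the log likelihood ratio on $[\ell_1,m)$.

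By the strong law of large numbers, there is $w=o(t)$ such that both of the following events have $G$-probability tending to one:
$$A=\{|S-d_1\ell_1|\le w\},\qquad A'=\{S'_m\le d_2(m-\ell_1)+w\ \text{ for }\ell_1\le m\le\ell_2\}.$$
Define $M_\kappa$ by the post-change marginal $\pi^1$ and the block law
$$\frac{d\nu}{d\mathsf P_0}=1+\mathbf 1_A(\zeta-1),\qquad \zeta=\frac{e^{S'_{\ell_3}}\mathbf 1_{A'}}{G(A')}.$$
Under $\mathsf P_0$, the variable $\zeta$ has mean one and is independent of the first $\ell_1$ coordinates. Hence $\nu$ is a probability measure that agrees with $\mathsf P_0$ on those coordinates.

On the first $\ell_3\ge T+1$ coordinates we have $\nu\ge e^{-d_1\ell_1-w}\,G(\,\cdot\cap A\cap A')$. This proves (ii).

For finite $\mathsf Y$, take the hidden state to be the unread part of a word of length $\ell_3$ drawn at the last restart. Once the word is exhausted, fresh symbols are drawn from $\pi^0$. This state space is finite.

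**Moments for one block** Let $1+\Delta_m$ be the density of $\nu$ on the first $m$ coordinates, and let $\mathsf E_0$ denote expectation under $\mathsf P_0$. Then $\Delta_m=0$ for $m\le\ell_1$. For $m>\ell_1$ we have $\Delta_m=\mathbf 1_A(\zeta_m-1)$, where $\zeta_m$ is the conditional mean of $\zeta$ given those coordinates.

We have $\mathsf P_0(A)\le e^{-d_1\ell_1+w}$. For large $\kappa$ and $m\le\ell_2$ we also have $\zeta_m\le2e^{d_2(m-\ell_1)+w}$. Consequently,
$$\mathsf E_0|\Delta_m|\lesssim e^{-d_1\ell_1}\ \ \text{for all }m,\qquad \mathsf E_0\Delta_m^2\lesssim e^{-d_1\ell_1+d_2(m-\ell_1)}\ \ \text{for }\ell_1<m\le\ell_2. \tag{7}$$

**Likelihood ratio of an episode** Condition on $\tau_a=n\le\ell_3$. Restarts divide $[0,n)$ into a random partition $\Pi$ of intervals. For an interval $b$, write $\Delta_b$ for $\Delta_{|b|}$ evaluated on the observations in $b$.

The likelihood ratio of the episode is obtained by averaging over $\Pi$:
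$$\mathcal L_n=\mathsf E_\Pi\prod_{b\in\Pi}(1+\Delta_b)=1+\sum_bp_b\Delta_b+R_n.$$
Here $p_b=\mathsf P\{b\in\Pi\}\le e^{-\lambda(|b|-1)}$. With the intervals of $\Pi$ ordered from left to right, the remainder is
$$R_n=\mathsf E_\Pi\sum_{b<b'}\Delta_b\Delta_{b'}\prod_{b''<b}(1+\Delta_{b''}).$$

Under $\mathsf P_0$ the factors are independent, and each $1+\Delta_{b''}$ is non-negative with mean one. Only pairs with $|b|,|b'|>\ell_1$ contribute, and any such pair belongs to $\Pi$ with probability at most $e^{-2\lambda\ell_1}$. Hence $R_n=0$ for $n\le2\ell_1$, and
$$e^{-\varrho n}\,\mathsf E_0|R_n|\lesssim e^{-2(d_1+\varrho+\lambda)\ell_1}\le e^{-(d_1+r)\ell_1}. \tag{8}$$

**Hellinger distance** Let $\chi(x)=\min(|x|,x^2)$. We use the elementary bounds
$$(\sqrt{\mathcal L}-1)^2\le\chi(\mathcal L-1),\qquad \chi\Big(\sum_{i=1}^Ju_i\Big)\le J^2\sum_{i=1}^J\chi(u_i).$$
Let $a_1>a$ be the smaller of the left hand sides of the two strict inequalities in (4). For an interval $b$ of length $m\in(\ell_1,n]$, the bounds (7) give
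$$e^{-\varrho n}\,\mathsf E_0\chi(p_b\Delta_b)\lesssim\begin{cases}\exp\{-[d_1\ell_1+rm-d_2(m-\ell_1)]\},&m\le\ell_2,\\ \exp\{-[d_1\ell_1+(\varrho+\lambda)\ell_2]\},&m>\ell_2.\end{cases}$$
The first bracket is affine in $m$. By (4) it is at least $a_1t-O(1)$ at both $m=\ell_1$ and $m=\ell_2$. Both cases are therefore $\lesssim\kappa^{-a_1}$, as is (8).

There are $O(t^2)$ intervals and $O(t)$ values of $n$. The squared Hellinger distance between the laws of one episode is thus at most
$$\sum_{n\le\ell_3}\mathsf P\{\tau_a=n\}\,\mathsf E_0\chi(\mathcal L_n-1)+2e^{-\varrho\ell_3}\ \lesssim\ \kappa^{-a_1}+\kappa^{-a-1}.$$
This is $o(1/N)$. Squared Hellinger distance is subadditive over independent episodes, which proves (i). ∎

### A.2 Models consistent with the data

The finite case is assumed from now on.

For $0\le j\le i\le m\le T$ with $m\ge1$, let $v=(v_1,v_2)$ record the number of occurrences of each symbol in $[j,i)$ and in $[i,m)$. Let $g_1,g_2$ be the corresponding empirical distributions, taken to be $\pi^0$ for an empty interval. Denote
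$$K(v)=(i-j)\,d(g_1)+(m-i)\,d(g_2).$$

Consider the $t^{O(1)}$ events of the form $E=\{\tau_a\ge m,\text{ and the counts equal }v\}$. Let $\widehat{\mathsf P}(E)$ be their frequencies in the training data. A model $M\in\mathcal M_\varepsilon$ is *plausible* if
$$\Big|\sqrt{\mathsf P_M(E)}-\sqrt{\widehat{\mathsf P}(E)}\Big|\le t/\sqrt N\quad\text{for every such }E.$$

The relative entropy between Bernoulli laws with parameters $p,q$ is at least $(\sqrt p-\sqrt q)^2$. By Chernoff's bound, the true model fails to be plausible with probability at most $t^{O(1)}e^{-t^2}$. This is below $1/\kappa$ for large $\kappa$, uniformly over models.

Both learners below choose a policy satisfying
$$p_{\sf FA}\le2/\kappa\quad\text{in every plausible model.} \tag{9}$$
Each learner therefore has $p_{\sf FA}\le3/\kappa$ and $\kappa\,\mathsf{MDE}=O(1)$ throughout $\mathcal M_\varepsilon$. In view of the lower bounds, it remains to bound their delay in the nominal model.

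For the rest of this subsection, suppose that both $M$ and the nominal model are plausible. A superscript $0$ refers to the nominal model, and $\eta_m=e^{\varrho m}/N$.

Let $u(v)$ be the probability that the counts of $\boldsymbol X^0$ equal $v$. Since $\mathsf P_M(E)=e^{-\varrho(m-1)}u(v)$, we have $|\sqrt{u(v)}-\sqrt{u^0(v)}|\le2t\sqrt{\eta_m}$. Hence
$$|u(v)-u^0(v)|\lesssim\sqrt{\eta_mu^0(v)}+\eta_m,\qquad \|u-u^0\|_1\lesssim\sqrt{\eta_m}. \tag{10}$$

The next lemma transfers this estimate to events involving the unobserved restarts.

**Lemma A.1.** *Let $b(v)$ be the probability that the counts of $\boldsymbol X^0$ equal $v$ and no restart occurs at times $1,\dots,m-1$. Then*
$$b^0(v)\le e^{-\lambda(m-1)-K(v)},\qquad |b(v)-b^0(v)|\lesssim\sqrt{\eta_me^{-K(v)}}+\eta_m .$$

**Proof** Fix $j,i,m$. For $0\le p<q\le m$, consider the process restarted at time $p$. Let $U(p,q)$ be the law of the contribution of the times $[p,q)$ to the counts. Let $B(p,q)$ be this law restricted to the event of no restart in $(p,q)$.

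Regard $U$ and $B$ as strictly upper triangular matrices whose entries are multiplied by convolution. Then $b=B(0,m)$. Each entry of $V=U-U^0$ obeys (10), with $m$ replaced by $q-p$.

Decomposition at the first restart gives $U=B+\varepsilon BU$. With $A=I-\varepsilon B$, this means $U=A^{-1}B=BA^{-1}$. It follows that
$$A^0VA=A^0B-B^0A=B-B^0.$$
Substituting $A=A^0-\varepsilon(B-B^0)$ yields
$$B-B^0=A^0VA^0-\varepsilon A^0VA^0VA. \tag{11}$$

Every entry of $A$ and $A^0$ has $\ell_1$ norm at most one. In the $(0,m)$ entry of the last term of (11), the two factors $V$ refer to disjoint time intervals. By (10), that entry has norm $\lesssim e^{\varrho m/2}/N\le\eta_m$.

For the first term, fix $v$. Using the convention $0^0=1$, define the multiplicative weight
$$\vartheta(v')=\prod_{l=1,2}\ \prod_{y}\big(g_l(y)/\pi^0(y)\big)^{v'_l(y)} .$$
Then $\vartheta(v)=e^{K(v)}$, and $\vartheta(v')>0$ whenever $v'\le v$ componentwise.

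The mean of $\vartheta$ under each $U^0(p,q)$ is one, so $U^0(p,q)(v')\le1/\vartheta(v')$. This gives the bound on $b^0$. Together with (10), it also gives
$$|V(p,q)(v')|\lesssim\sqrt{\eta_m/\vartheta(v')}+\eta_m,\qquad v'\le v.$$
By Jensen's inequality, each entry of $A^0$ satisfies $\sum_{v'}|A^0(p,q)(v')|\sqrt{\vartheta(v')}\le1$. Since $\vartheta$ is multiplicative, convolution with an entry of $A^0$ preserves the displayed bound. Summing the $O(t^2)$ terms in $(A^0VA^0)(0,m)$ and evaluating at $v$ completes the proof. ∎

Let $\nu$ be the block law of $M$. Let $\nu_j$ be $e^{-(\varrho+\lambda)j}$ times the law of $(y_j,y_{j+1},\dots)$ under $\nu$. Suppose that an event $E$ prescribes counts $v$ on $[0,i)$ and $[i,k)$, where $j+k\le T$. Lemma A.1 with $m=j+k$ gives
$$\nu_j(E)\lesssim e^{-K(v)}+e^{\lambda k}\Big(\sqrt{\eta_ke^{-K(v)}}+\eta_k\Big). \tag{12}$$

We next pass from single blocks to arbitrary windows. Fix $z:\mathsf Y\to(0,\infty)$, independent of $\kappa$, with $\pi^0(z)\le1$. Let $\mathcal R$ be a set of words that is closed under taking subwords. Define
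$$W(y)=\mathbf 1_{\mathcal R}(y)\prod_iz(y_i),\qquad \gamma_j(m)=e^{-\lambda(m-1)}\sum_{y\in\mathsf Y^m}\nu_j(y)W(y).$$

**Lemma A.2.** *Suppose that $\gamma_j(m)\lesssim\Gamma(m)$ for $j+m\le T$, where $\Gamma\ge1$ is non-decreasing and $\Gamma(m)\Gamma(m')\le\Gamma(m+m')$. Then, for $k+n\le T$,*
$$\mathsf E_M\,W(X^0_k,\dots,X^0_{k+n-1})\lesssim e^{\varrho k}\,\Gamma(n).$$

**Proof** Let $k-j$ be the last restart at or before $k$. Later restarts cut the window into pieces of lengths $n_0,\dots,n_q$. The weight of a word is at most the product of the weights of its pieces. The expectation is therefore at most
$$\sum_{j\le k}\ \sum_{q\ge0}\ \sum_{n_0+\dots+n_q=n}e^{\varrho j}\gamma_j(n_0)\prod_{l=1}^q\varepsilon\gamma_0(n_l). \tag{13}$$

Choose a constant $\delta>0$ such that $(e^\varrho\max\{1,\max z\})^{\delta t}\le N^{1/4}$. Call a piece *short* if its length is at most $\delta t$. For short lengths, Lemma A.1 gives
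$$\gamma_0(m)\le e^{-\lambda(m-1)}\pi^0(z)^m+\kappa^{o(1)}N^{-1/4}.$$
For large $\kappa$, the sum of $\varepsilon\gamma_0(m)$ over short lengths is thus at most $1+1/T$. The sum over all possible runs of at most $T$ consecutive short pieces is at most
$$\sum_{q\le T}(1+1/T)^q\le e(T+1).$$

Only $O(1)$ of the pieces are long, so there are $O(1)$ runs of short pieces. There are $t^{O(1)}$ choices for $j$, $n_0$ and the lengths of the long pieces. For each choice, the factors for $n_0$ and the long pieces have product $\lesssim e^{\varrho k}\Gamma(n)$. This bounds (13) as claimed. ∎

### A.3 Proof of Prop. 3.1(b)

**Learner** Let $\hat\pi$ be the empirical distribution of $Y_{\tau_a}$ over the training episodes. A word is *accepted* if, for every $m$ up to its length, the counts of its first $m$ symbols are within $t^{2/3}$ of $m\hat\pi$ in $\ell_1$ norm.

The policy $\phi_n$ stops as soon as the latest $n$ observations form an accepted word, or at time $T$ if that comes first. The learner chooses the smallest $n\in\{1,\dots,T+1\}$ for which $\phi_n$ satisfies (9). Denote this choice by $\hat n$.

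The policy $\phi_{T+1}$ always qualifies, since it stops at time $T$. The delay never exceeds $T$.

**Delay** In the nominal model, consider the event that this model is plausible and $\|\hat\pi-\pi^1\|_1\le1/T$. Its probability tends to one, so its complement contributes $o(t)$ to the delay.

On this event, Kolmogorov's inequality shows that a post-change window of length $\hat n$ is accepted with probability $1-o(1)$, uniformly in $\hat n$. Disjoint windows are independent, so the mean delay is at most $[1+o(1)]\hat n$.

It remains to show that $\phi_n$ satisfies (9) on this event for large $\kappa$, where $n=\lceil ct\rceil$ and $c>C(a)$ is fixed. We may assume that $n\le T$.

**False alarms** Let $w=2(t^{2/3}+1)\max|L|$. Let $\mathcal R$ be the set of words in which every subword, of length $m$ say, has $L$-sum within $w$ of $Dm$. Accepted words of length at most $T$ belong to $\mathcal R$. Take $z=e^L$, and fix a plausible model.

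Every law $g$ satisfies $d(g)\ge g(L)$. Hence the counts of the first $k$ symbols of a word in $\mathcal R$ satisfy $K\ge Dk-w$. Summing (12) over these counts gives, for any $1\le k\le m$,
$$\gamma_j(m)\lesssim e^{(D-\lambda)(m-k)}\Big[e^{-\lambda k}+\Big(\frac{e^{(D+\varrho)k}}N\Big)^{1/2}+\frac{e^{(D+\varrho)k}}N\Big].$$

Let $k_0=\log N/(D+\varrho)$. If $m\le k_0$, the choice $k=m$ gives $\gamma_j(m)\lesssim1$. If $m>k_0$, two choices are available:

- $k=\lfloor k_0\rfloor$ gives $\gamma_j(m)\lesssim e^{(D-\lambda)m}N^{-(D-\lambda)/(D+\varrho)}$.
- $k=\lfloor\log N/(D+r)\rfloor$ makes the bracket at most $3e^{-\lambda k}$, and gives $\gamma_j(m)\lesssim e^{(D-\lambda)m}N^{-D/(D+r)}$.

Thus Lemma A.2 applies with $\Gamma(m)=\max\{1,N^{-\beta}e^{(D-\lambda)m}\}$. This function is identically one if $\lambda\ge D$.

An accepted word of length $n$ has $W\ge e^{Dn-w}$. Consequently,
$$\begin{aligned}p_{\sf FA}&\le e^{-\varrho T}+\sum_{k\le T-n}e^{-\varrho(k+n-1)}e^{-Dn+w}\,\mathsf E_MW(X^0_k,\dots,X^0_{k+n-1})\\&\le\kappa^{-1}+\kappa^{o(1)}\max\big\{e^{-(D+\varrho)n},\ N^{-\beta}e^{-(\varrho+\lambda)n}\big\}.\end{aligned}$$
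Since $c>C(a)$, the last term is $o(1/\kappa)$. This proves (9). ∎

### A.4 Proof of Prop. 3.3(b)

**Learner** The learner chooses the smallest positive integer threshold satisfying (9). The value $\lceil T\bar F\rceil$ always qualifies, since it forces $\tau_s\ge T$.

By Wald's identity, a threshold $H$ has nominal delay at most $(H+\bar F)/m_1$. The event that the nominal model is not plausible therefore contributes $o(t)$ to the delay.

Fix $0<a'<a$ and $a''>1$, and denote
$$f=\frac{\bar F}{\varrho+\lambda},\qquad x=\max\Big\{\frac{a''}{\upsilon_+},\ \sigma a'+(a''-a')f\Big\},\qquad H=xt,\qquad \upsilon=\frac{a''}x\le\upsilon_+ .$$
We show that, for large $\kappa$, the threshold $H$ satisfies (9) whenever the nominal model is plausible. This suffices, because $x\to m_1C_F(a)$ as $a'\uparrow a$ and $a''\downarrow1$.

Write $F(y)$ for the sum of $F$ over a word $y$. Take $z=e^{\upsilon F-\varrho}$, so that $\pi^0(z)\le1$ by Jensen's inequality. Let $\mathcal R$ be the set of words all of whose subwords have $F$-sum at most $H+\bar F$. We claim that in every plausible model,
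$$\gamma_j(m)\lesssim1,\qquad j+m\le T. \tag{14}$$

At the first alarm, some window ending at the current time belongs to $\mathcal R$ and has $F$-sum at least $H$. Given (14), Lemma A.2 with $\Gamma\equiv1$ yields
$$p_{\sf FA}\le e^{-\varrho T}+\kappa^{o(1)}e^{-\upsilon H}\le\kappa^{-1}+\kappa^{-a''+o(1)}.$$
This is (9). The claim is proved in three steps.

**1. Reduction to individual words** Consider $y\in\mathsf Y^m$ with $\nu_j(y)>0$. For $0\le i\le k\le m$ with $k\ge1$, let $E_{i,k}(y)$ be the event that the counts on $[0,i)$ and $[i,k)$ agree with those of $y$. Define
$$\xi=\xi(y)=\max_{i,k}\big[-\log\nu_j(E_{i,k}(y))\big]\ge0,\qquad \omega=\xi+(\varrho+\lambda)m .$$
There are $t^{O(1)}$ such events in total, so $\sum_y\nu_j(y)e^{\xi(y)}\le t^{O(1)}$. Hence (14) follows from
$$\upsilon F(y)\le\omega+o(t),\qquad y\in\mathcal R. \tag{15}$$

Apply (12) to $E_{i,k}(y)$, whose $\nu_j$-measure is at least $e^{-\xi}$. If $\xi+(\varrho+\lambda)k\le a't$, then the term $e^{\lambda k}\eta_k$ is at most $e^{-\xi}\kappa^{a'-a}$, which is negligible. One of the other two terms must then be at least $\kappa^{-o(1)}e^{-\xi}$. The counts of $y$ therefore satisfy
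$$K\le\max\{\xi,\ 2\xi+rk-a't\}+o(t)\le\xi+\lambda k+o(t). \tag{16}$$
Combining this with (6) gives, for the same values of $k$,
$$\upsilon_+F(y_0,\dots,y_{k-1})\le\xi+(\varrho+\lambda)k+o(t). \tag{17}$$

**2. Bound on the initial part of a word** Suppose that $\xi<a't<\omega$. Denote
$$k_1=\lfloor(a't-\xi)/r\rfloor,\qquad k_2=\lfloor(a't-\xi)/(\varrho+\lambda)\rfloor,$$
so that $k_1\le k_2\le m$. We show that
$$F(y_0,\dots,y_{k_2-1})\le\sigma a't+o(t). \tag{18}$$
If $d_+\ge r$, this is immediate from (17).

Suppose that $d_+<r$. The function $s$ is concave and non-decreasing, so it has a supergradient $p\ge0$ at $r$. By (6),
$$s(r)\ge s(d_+)=\frac{d_++\varrho}{\upsilon_+}\ge\frac{d_++\varrho}{r+\varrho}\,s(r).$$
In particular $s(r)>0$. Combining this display with $s(d_+)\le s(r)+p(d_+-r)$ gives
$$p\le\frac{s(r)}{r+\varrho}=\frac{s(r)+c_0}{2r}\le\sigma .$$
This also shows that $\sigma>0$.

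Let $K_1,K_2$ be the contributions to $K$ of $[0,k_1)$ and $[k_1,k_2)$. Applying (16) at $k_1$ and at $k_2$ gives
$$K_1\le\xi+o(t),\qquad K_1+K_2\le\xi+r(k_2-k_1)+o(t).$$
By the definition of $\sigma$, the $F$-sum on the first interval is at most $\sigma(K_1+rk_1)-c_0k_1$. By the choice of $p$, the $F$-sum on the second interval is at most
$$(k_2-k_1)s(r)+p\,[K_2-r(k_2-k_1)].$$
Since $(k_2-k_1)s(r)=c_0k_1+O(1)$, their total is at most
$$\sigma rk_1+(\sigma-p)K_1+p\xi+o(t)\ \le\ \sigma(rk_1+\xi)+o(t).$$
This proves (18).

**3. Verification of (15)** If $\omega\le a't$, use (17) with $k=m$, together with $\upsilon\le\upsilon_+$. If $\omega\ge a''t$, use $F(y)\le H+\bar F$.

In the remaining range $a't<\omega<a''t$, we have
$$F(y)\le\sigma a't+(\omega-a't)f+o(t).$$
For $\xi<a't$ this follows from (18), on bounding each of the last $m-k_2$ increments by $\bar F$. For $\xi\ge a't$ it follows from $F(y)\le m\bar F=(\omega-\xi)f$.

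The affine function $\omega\mapsto\upsilon[\sigma a't+(\omega-a't)f]$ is at most $\omega$ at $\omega=a't$, since $\upsilon\sigma\le1$. It is at most $\omega$ at $\omega=a''t$, by the definition of $x$. It is therefore at most $\omega$ throughout the range. This establishes (15) and completes the proof. ∎
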